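# GREEDY FEATURE SELECTION FOR THE NEWSVENDOR WITH RANDOM DEMAND HAS SAMPLE COMPLEXITY $d^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy heuristic of Yuan and Wang for the $\ell_0$-constrained feature-based newsvendor is forward selection for quantile regression. A recent counterexample, built on tied demands, shows that it has no constant-factor guarantee. We determine, up to logarithms, what the heuristic achieves when the $n$ demands are independent with bounded densities. For a fixed ridge parameter it then collects a constant fraction of the gain of any $d$ bounded features, up to an additive error $\tilde O(d^3/n^2)$. In a well-specified model its excess risk is $\tilde O(d/n+d^3/n^2)$ under sparsity $d$ and a small-ball condition, and $\tilde O(B^{3/2}/\sqrt n)$ under an $\ell_1$ bound $B$. These rates are polynomially worse than the usual $d/n$ and $B/\sqrt n$, and our main theorem is that they are attained. We construct an i.i.d. linear model with independent uniform noise on which the heuristic selects $\Omega(n)$ features, none of them relevant. The data contain no ties, but the heuristic creates near-ties by its own choices. Smoothing the loss at scale $\tilde O(k/n)$, for a run of $k$ steps, restores the usual rates.

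## 1. Introduction

**1.1. The problem and the heuristic.** Let $(x_i,y_i)\in\mathbb R^D\times\mathbb R$, $i\le n$, be feature vectors and demands. For costs $b,h>0$ put $\rho(r)=b\max\{0,r\}+h\max\{0,-r\}$ and
$$F(\omega,c)=\frac1n\sum_{i=1}^n\rho(y_i-\omega^\top x_i-c)+\frac{\|\omega\|_2^2}{2\gamma},\qquad G(S)=\min\{F(\omega,c):\operatorname{supp}\omega\subseteq S\}. \tag{1}$$
We allow $\gamma=\infty$, which is ordinary quantile regression [3]. To minimise $G$ over $|S|\le d$, Yuan and Wang [2] propose the rule
$$S_0=\emptyset,\qquad j_k\in\arg\min_{j\notin S_k}G(S_k\cup\{j\}),\qquad S_{k+1}=S_k\cup\{j_k\}. \tag{2}$$
We let it run for any number of steps, with $S_k=S_D$ for $k>D$.

Yuan and Wang prove an excess risk of order $d\log(eD/d)/n$ for the exact minimiser, which is NP-hard to compute, and they ask what can be guaranteed for (2). The paper [1] shows that the loss ratio of (2) is unbounded. It asks in turn whether the dual problem yields a positive result on a restricted class of instances.

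The example of [1] has two equal demands at the median. When demand has a density, ties have probability zero and the expected loss is differentiable. One might therefore expect (2) to behave as it does for a smooth loss once $n\gg d\log D$. We show that this is false, and that the correct condition is $n\gg d^{3/2}$ up to logarithms.

**1.2. What was available in print.** For smooth losses, greedy selection has multiplicative guarantees (Das and Kempe [4]; Elenberg, Khanna, Dimakis and Negahban [5]). Shalev-Shwartz, Srebro and Zhang [6] bound its error after $k$ steps by $O(B^2/k)$ against any competitor of $\ell_1$ norm $B$. They treat Lipschitz losses by smoothing them first, which gives $O(B/\sqrt k)$. For squared loss, Barron, Cohen, Dahmen and DeVore [7] show that greedy estimators converge at rate $n^{-1/2}$, up to logarithms, on $\ell_1$ balls.

For the quantile loss, Honda and Lin [8] prove screening consistency of forward selection, and Belloni and Chernozhukov [9] obtain near-oracle rates by $\ell_1$ penalisation. Convolution smoothing is due to Fernandes, Guerre and Horta [10]. He, Pan, Tan and Zhou [11] show that it leaves the estimation error unchanged to first order and weakens the known sufficient conditions for asymptotic normality. We know of no earlier result showing that forward selection with the unsmoothed loss has a slower rate under continuous noise.

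The recursions in our upper bounds are those of [4, 5, 6]. The bounded-density input model comes from smoothed analysis [12]. From [1] we borrow two devices: features that help only in pairs, and dual certificates orthogonal to the selected columns.

**1.3. Results.** Here $\tilde O$ hides powers of $\log(nD)$. The model classes are defined in Section 2.3.

(A) *A guarantee* (Theorem 4.1). Let the feature matrix be arbitrary, let the demands be independent with densities at most $\varphi$, and let $\gamma<\infty$. With high probability, for every greedy run and every set $T$ of at most $d$ columns with entries in $[-1,1]$,
$$G(\emptyset)-G(S_d)\ \ge\ (1-e^{-\lambda})\big(G(\emptyset)-G(T)\big)-\tilde O\Big(\frac{\gamma d^3}{n^2}\Big),\qquad \lambda=\frac1{2+8(b+h)\varphi\gamma}.$$

(B) *A matching failure* (Theorem 4.3). Let $b=h=1$ and $\sqrt n\log n\le d\le n^{2/3}$. For every $\gamma$ there is a $d$-sparse i.i.d. linear model with $D\le 2n^3$ in which, with high probability, the first $\Omega(n)$ selected features are all irrelevant. The additive term in (A) cannot be $o(d^3/n^2)$.

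(C) *The statistical rates* (Theorem 4.2, Corollary 4.4). Up to logarithms, the worst-case excess risk is as follows. The lower bounds hold for $d$ as in (B) and $\log^2n\le B\le n^{1/3}$. They cover every $\gamma$ and every stopping time up to a constant fraction of $n$.

| | sparsity $d$ | $\ell_1$ norm $B$ |
|---|---|---|
| greedy, upper bound | $d/n+d^3/n^2$ | $B^{3/2}/\sqrt n$ |
| greedy, lower bound | $d^3/n^2$ | $B^{3/2}/\sqrt n$ |
| smoothed greedy, upper bound | $d/n$ | $B/\sqrt n$ |

The exponent arises as follows. With polynomially many candidates to choose from, the heuristic finds two features that fit three particular samples almost exactly. This leaves a kink in the objective that refitting cannot remove. It soon accumulates $\Theta(d)$ such kinks, which together absorb a slope of order $d/n$. Relevant features with coefficients of that order then show almost no gain, and missing $d$ of them costs $d\,(d/n)^2$.

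**1.4. What remains open.** The lower bound is a worst-case statement, and its irrelevant features are rare and highly collinear. It does not settle Gaussian designs, or designs satisfying the restricted eigenvalue assumption of [2] on all features. Section 5 lists the remaining questions.

## 2. Preliminaries

Fix $\delta\in(0,1)$ and $n\ge2$, and put $\Lambda=\log(3nD/\delta)$. The residuals of a policy $(\omega,c)$ are $r_i=y_i-\omega^\top x_i-c$. We write $x^{(j)}$ for column $j$, and call it *bounded* if its entries lie in $[-1,1]$.

**2.1. Counting small residuals.**

**Lemma 2.1 (few near-ties).** *Let the $x_i$ be fixed and the $y_i$ independent with densities at most $\varphi$. With probability at least $1-\delta$, for all $k\ge1$, all $t\ge0$ and all policies with $\|\omega\|_0\le k$,*
$$\#\{i:|r_i|\le t\}\le 4\varphi nt+7k\Lambda .$$

*Proof.* We may take $k\le D$. Fix $S$ with $|S|=k$. Put $\tilde x_i=(x_{i,S},1)$ and $t_l=l/(2\varphi n)$ for $1\le l\le n$. For a policy supported on $S$, let $I=\{i:|r_i|\le t_l\}$.

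The vectors $v\in\operatorname{span}(\tilde x_i:i\in I)$ with $|y_i-\tilde x_i^\top v|\le t_l$ for all $i\in I$ form a nonempty polytope. Let $v$ be a vertex. There are a set $J\subseteq I$ of at most $k+1$ linearly independent rows and a choice of signs such that $v$ is the unique solution in $\operatorname{span}(\tilde x_i:i\in J)$ of
$$\tilde x_i^\top v=y_i\pm t_l\qquad(i\in J).$$

Now fix $S$, $l$, $J$ and the signs. Then $v$ is a function of $y_J$. Given $y_J$, the events $|y_i-\tilde x_i^\top v|\le t_l$, $i\notin J$, are independent and have probability at most $l/n$ each. Their number $Z$ satisfies $\mathbb Ee^Z\le e^{2l}$. So $Z\le2l+(k+2)\Lambda$ except with probability $e^{-(k+2)\Lambda}$.

There are at most $D^kn(2n+1)^{k+1}\le(3nD)^{k+2}/(3D^2)$ choices for each $k$, so the total failure probability is at most $\delta$. Outside this failure event, $|I|\le k+1+2l+(k+2)\Lambda$ always. For $t\le t_n$, choose $l\le2\varphi nt+1$ with $t\le t_l$. For $t>t_n$ the claimed bound exceeds $n$. □

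**2.2. The dual bound and a single step.** For $\beta\ge0$ let $\rho_\beta(r)=\mathbb E\rho(r+\beta U)$, with $U$ uniform on $[-1,1]$. Then
$$\rho\le\rho_\beta\le\rho+(b+h)\beta/4 .$$
For $\beta>0$ the function $\rho_\beta$ is continuously differentiable, with second derivative $(b+h)/(2\beta)$ on $(-\beta,\beta)$ and $0$ outside $[-\beta,\beta]$. Define $F_\beta$ and $G_\beta$ as in (1). The *smoothed heuristic with horizon $k$* runs $k$ steps of (2) on $G_\beta$ with $\beta=k\Lambda/n$. We analyse both heuristics together, with these parameters:
$$\begin{array}{llll}\text{original:}&\beta=0,&\eta=7(b+h)k\Lambda/n,&M=4(b+h)\varphi+1/\gamma;\\ \text{smoothed:}&\beta=k\Lambda/n,&\eta=0,&M=(b+h)(4\varphi+14)+1/\gamma.\end{array}\tag{3}$$

Let $(\omega,c)$ attain $G_\beta(S)$. By optimality there are $z_i\in\partial\rho_\beta(r_i)$ with $\sum_iz_i=0$ such that $g_j:=z^\top x^{(j)}/n$ equals $\omega_j/\gamma$ for all $j\in S$. (Our $z$ is the negative of the dual variable in [1, 2].)

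**Lemma 2.2 (dual bound).** *For every policy $(\omega^\circ,c^\circ)$,*
$$G_\beta(S)-F_\beta(\omega^\circ,c^\circ)\le\sum_{j\notin S}\Big(g_j\omega_j^\circ-\frac{(\omega^\circ_j)^2}{2\gamma}\Big).$$

*Proof.* The subgradient inequality and $\sum_i z_i=0$ give
$$F_\beta(\omega^\circ,c^\circ)-G_\beta(S)\ge\sum_j\Big(-g_j(\omega_j^\circ-\omega_j)+\frac{(\omega_j^\circ)^2-\omega_j^2}{2\gamma}\Big).$$
For $j\in S$ the summand is $(\omega_j^\circ-\omega_j)^2/(2\gamma)\ge0$. For $j\notin S$ we have $\omega_j=0$. □

**Lemma 2.3 (one step).** *On the event of Lemma 2.1, if $|S|\le k$ and $j\notin S$ is bounded, then in both cases of (3)*
$$G_\beta(S)-G_\beta(S\cup\{j\})\ge\frac{(|g_j|-\eta)_+^2}{2M}.$$

*Proof.* Giving column $j$ the coefficient $t$ changes $F_\beta$ by $-tg_j+R(t)/n+t^2/(2\gamma)$, where
$$R(t)=\sum_i\big[\rho_\beta(r_i-tx_{ij})-\rho_\beta(r_i)+tz_ix_{ij}\big].$$
For $\beta=0$ the $i$th term is at most $(b+h)(|t|-|r_i|)_+$. Hence
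$$R(t)\le(b+h)\int_0^{|t|}\#\{i:|r_i|\le t'\}\,dt'\le(b+h)\big(2\varphi nt^2+7k\Lambda|t|\big). \tag{4}$$

Now let $\beta=k\Lambda/n$. Then $R(t)$ is the average over $U$ of the unsmoothed remainders at $(\omega,c-\beta U)$, so (4) still holds. For $|t|\ge\beta$ it gives $R(t)\le(b+h)(2\varphi+7)nt^2$. For $|t|\le\beta$, only the samples with $|r_i|\le2\beta$ contribute. There are at most $(8\varphi+7)n\beta$ of them, and each contributes at most $(b+h)t^2/(4\beta)$. The same bound follows.

In both cases the change in $F_\beta$ is at most $-tg_j+\eta|t|+Mt^2/2$. Minimise over $t$. □

**2.3. The statistical model.** Let the samples be i.i.d. copies of $(x,y)$, with $|y|\le Y$. We assume the following.

- The conditional $b/(b+h)$-quantile of $y$ is $f^*(x)=\omega^{*\top}x+c^*$.
- The conditional density of $y$ is at most $\varphi$, and at least $\varphi_0>0$ within distance $r_0>0$ of $f^*(x)$.
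- The features in $S^*=\operatorname{supp}\omega^*$ take values in $[-1,1]$. The other features are unrestricted.

These assumptions imply $|f^*|\le Y-r_0$. Let $\mathcal P_1(B)$ be the class of such distributions with $\|\omega^*\|_1\le B$. Let $\mathcal P_0(d)$ be the class with $|S^*|\le d$ and
$$\Pr\big(|v^\top x+c|\ge\kappa\|v_{S^*}\|_2\big)\ge\kappa\quad\text{for all }(v,c). \tag{5}$$
This is Mendelson's small-ball condition [13], with only the relevant coordinates on the right.

In the statistical statements, $C$ denotes a constant depending only on $b,h,Y,\varphi,\varphi_0,r_0,\kappa$. Write $\mathsf P$ and $\mathsf P_n$ for the population and sample means. For a predictor $f$ put
$$\ell_f=\rho(y-f(x))-\rho(y-f^*(x)),\qquad \mathcal E(f)=\mathsf P\ell_f,\qquad \mathcal E_n(f)=\mathsf P_n\ell_f .$$
If $|f|\le Y$, the conditional mean of $\ell_f$ is at least $\frac12(b+h)\varphi_0\min\{|f-f^*|,r_0\}^2$. Therefore
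$$\mathsf P(f-f^*)^2\le C\,\mathcal E(f),\qquad \mathsf P\ell_f^2\le C\,\mathcal E(f). \tag{6}$$

**Lemma 2.4 (from sample to population).** *With probability at least $1-\delta$, for all $k\ge1$, every policy $f$ with at most $k$ features, truncated to $[-Y,Y]$, satisfies $\mathcal E(f)\le2\mathcal E_n(f)+Ck\Lambda/n$.*

*Proof.* We use offset symmetrisation, as in [14]. Take $k\le D$. Round $f$ down to the grid $(Y/n)\mathbb Z$, which changes both sides by $O(1/n)$. On any $2n$ points, the rounded values are determined by $4n^2$ linear threshold tests. By Sauer's lemma there are at most $N=D^k(4n^2+1)^{k+2}$ value patterns.

For a uniformly bounded class of functions $\psi$ with at most $N$ patterns on any $2n$ points, and for $a>0$,
$$\mathbb E\exp\Big(an\sup_\psi\big[\mathsf P(\psi-a\psi^2)-\mathsf P_n(\psi+a\psi^2)\big]\Big)\le N. \tag{7}$$
To see this, replace $\mathsf P$ by an independent sample using Jensen's inequality, and swap corresponding points at random. For a fixed pattern, each pair then contributes the factor $\cosh(a(\psi_i'-\psi_i))\,e^{-a^2(\psi_i^2+\psi_i'^2)}\le1$.

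Choose a constant $a$ with $a\ell_f^2\le\frac12$ and $4a\,\mathsf P\ell_f^2\le\frac12\mathsf P\ell_f$, as (6) allows. Put $\zeta=\log(2DN/\delta)/n\le Ck\Lambda/n$. Apply (7) and Markov's inequality to $\psi=-\ell_f^2$ and to $\psi=\ell_f$. With probability at least $1-\delta/D$, for all $f$,
$$\mathsf P_n\ell_f^2\le3\mathsf P\ell_f^2+2\zeta/a,\qquad \mathsf P\ell_f\le \mathsf P_n\ell_f+a(\mathsf P\ell_f^2+\mathsf P_n\ell_f^2)+\zeta/a .$$
Substitute the first inequality into the second, and take a union bound over $k$. □

## 3. The instance

**3.1. Definition.** Let $b=h=1$ and $\gamma\in(0,\infty]$. Fix $0<\varepsilon\le10^{-3}$. Let $n$ be large in terms of $\varepsilon$, and let $d$ be even with $\frac12\sqrt n\log n\le d\le n^{2/3}$. All $o(1)$ terms below are uniform in $d$ and $\gamma$. Put
$$m=\lfloor\varepsilon^2d\rfloor,\qquad\alpha=\frac{\varepsilon m}n,\qquad\nu=\frac{n\alpha^2}\varepsilon,\qquad s^2=d\alpha^2 .$$
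Then
$$\tfrac12\varepsilon^6\frac{d^3}{n^2}\le s^2\le\varepsilon^6\frac{d^3}{n^2}\le\varepsilon^6,\qquad m\nu\le\varepsilon ns^2,\qquad\frac{n\alpha^2}{\log n}\to\infty,\qquad d\alpha\to\infty,\qquad m,\nu=o(n). \tag{8}$$

Each sample falls in exactly one of the following regions.

- There are $m$ *blocks*, each made of three *cells* $q=1,2,3$. Each cell has probability $\nu/n$.
- The region $W$ has probability $\varepsilon$ and consists of $n^3$ equally likely *atoms*.
- The region $V$ has the remaining probability, which is at least $1-1.1\varepsilon$.

There are $d$ *signal features*, with values $x_j$, $j\le d$, defined as follows.

- On $V$ they form a uniform sign vector, conditioned on $|\alpha\sum_jx_j|\le\frac14$.
- On $W$ they vanish.
- On cell $q$ of any block,
$$x_j=\tfrac12(-1)^ju+\frac{\mu_q}{d\alpha},\qquad(\mu_1,\mu_2,\mu_3)=(24,20,16),$$
where $u$ is a uniform sign drawn independently for each sample.

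The demand is
$$y=\alpha\sum_{j\le d}x_j+\xi,\qquad\xi\text{ uniform on }[-1,1]\text{ and independent of everything else}.$$
Thus $f^*=\mu_q$ on cell $q$, and the demand does not depend on $u$.

All other features are *decoys*, and they vanish on $V$. There are three kinds.

- Each atom has its indicator.
- Each block $p$ has its indicator $e_p$.
- For each block $p$ and each $\theta\in[-1,1]\cap n^{-2}\mathbb Z$, the *slope feature* $a_{p,\theta}$ equals $1,\theta,-1$ on the three cells of $p$ and vanishes elsewhere.

Finally, every decoy is multiplied by $A=\max\{1,n^2/\sqrt\gamma\}$. This factor affects only the ridge term, and we suppress it elsewhere. In total $D\le2n^3$.

**Lemma 3.1 (the model).** *The distribution lies in $\mathcal P_0(d)\cap\mathcal P_1(d^2/n)$, with $Y=25$, $\varphi=\varphi_0=\frac12$, $r_0=1$ and $\kappa=\frac18$. Every predictor that is constant on $V$ has $\mathcal E\ge s^2/64$.*

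*Proof.* Only (5) and the last claim need an argument. For independent signs $\sigma_j$, the variable $Z=\sum_{j\le d}v_j\sigma_j+c$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|\ge\frac12\|v_{S^*}\|_2$ with probability at least $\frac3{16}$. The conditioning on $V$ removes probability at most $16s^2$, by Chebyshev's inequality. Hence
$$\Pr\big(V\text{ and }|v^\top x+c|\ge\tfrac12\|v_{S^*}\|_2\big)\ge\tfrac18 ,$$
which gives (5).

With $v=\omega^*$, this shows that a predictor constant on $V$ errs by at least $s/2$ with probability at least $\frac18$. The conditional excess risk of an error $t$ increases with $|t|$ and equals $t^2/2$ for $|t|\le1$. □

**3.2. Typical samples.** Almost surely the demands are distinct. Call a block *locking* if each of its cells holds an odd number of samples, and the values of $u$ at the three samples of median demand are $\pm(1,-1,1)$.

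**Lemma 3.2.** *With probability $1-o(1)$ the following hold.*

(E1) *At most $2\varepsilon n$ samples lie outside $V$. The samples in $W$ lie in distinct atoms, and at least $\varepsilon n/3$ of them have $|y_i|\ge\frac12$.*

(E2) *Every cell holds between $0.99\nu$ and $1.01\nu$ samples.*

(E3) *For all $j\le d$, $\sigma=\pm1$ and intervals $I$, the number of samples in $V$ with $x_{ij}=\sigma$ and $y_i\in I$ is within $n\alpha$ of its mean.*

(E4) *At least $m/40$ blocks are locking.*

*Proof.* Two samples share an atom with probability at most $1/n$. The rest of (E1), and (E2), follow from Chernoff bounds and (8). By the Dvoretzky–Kiefer–Wolfowitz inequality [15], (E3) fails with probability at most $4d\,e^{-n\alpha^2/2}=o(1)$.

For (E4), let $N$ be the number of samples in a union of $l$ cells, $1\le l\le6$. Then $\mathbb E(-1)^N=(1-2l\nu/n)^n=o(1)$. So the six cell parities of any two blocks are uniform up to $o(1)$. The signs $u$ are independent of the cell counts and the demands. The locking indicators therefore have mean $\frac1{32}+o(1)$ and pairwise covariance $o(1)$, and Chebyshev's inequality applies. □

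From now on assume (E1)–(E3), which do not involve the signs $u_i$. Let
$$H(S)=\min\Big\{\sum_i|r_i|:\operatorname{supp}\omega\subseteq S\Big\},$$
and call $H(S)-H(S\cup\{j\})$ the *gain* of $j$ at $S$. Call $z\in[-1,1]^n$ *feasible for $S$* if it is orthogonal to the constant vector and to the columns in $S$. Every feasible $z$ satisfies $z^\top y\le H(S)$. By linear programming duality some feasible $z$ attains equality. Such an *optimal* $z$ has $z_ir_i=|r_i|$ for all $i$, at every minimiser.

**Lemma 3.3 (intercept and slopes).** *Let $S$ consist of decoys. Every minimiser for $H(S)$ has $|c|\le\frac14$, and every optimal $z$ satisfies $|\sum_{i\in V}z_ix_{ij}|\le6n\alpha$ for all $j\le d$.*

*Proof.* On $V$ the fitted value is $c$, so $z_i=\operatorname{sign}(y_i-c)$ there, with at most one exception. Given $V$, the demand is symmetric about $0$. Given $V$ and $x$, it has density $\frac12$ on $[-\frac34,\frac34]$.

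If $c>\frac14$, then (E3) gives $\sum_{i\in V}z_i\le-\frac14n\Pr(V)+4n\alpha<-n/5$. This contradicts $\sum_iz_i=0$ and (E1). The case $c<-\frac14$ is symmetric.

For fixed $|c|\le\frac14$ we have $\mathbb E[\operatorname{sign}(y-c)\mid x]=f^*-c$ on $V$. By symmetry and exchangeability,
$$\mathbb E[x_j(f^*-c)\mid V]=\frac\alpha d\,\mathbb E\Big[\Big(\sum_{l\le d}x_l\Big)^2\,\Big|\,V\Big]\in[0,\alpha].$$
Since (E3) is uniform over intervals, the sum in the lemma has absolute value at most $n\alpha+4n\alpha+1$. □

**3.3. The run among the decoys.** Let $T_0,\dots,T_K$, with $K=\lfloor\varepsilon n/4\rfloor$, be the run of (2) when only decoys may be chosen and ties go to the smallest index. This run does not depend on the signs $u_i$. We shall show that it is also the true run.

Call a set of at most $n$ decoys *regular* if from each block it contains nothing, or $e_p$ alone, or $e_p$ and one slope feature. If $e_p\in S$, block $p$ separates from the rest of the problem $H(S)$, because $e_p$ absorbs the intercept. Let $H_p(S)$ be its minimal loss. Let $H_p^*$ be its loss when each cell is fitted by its own median, so that $H_p^*\le H_p(S)$ for every set of decoys containing $e_p$. In a regular set we call block $p$

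- *fresh* if none of its features is present;
- *levelled* if only $e_p$ is present;
- *fitted* if $e_p$ and a slope feature are present and $H_p(S)\le H_p^*+1/n$.

**Lemma 3.4 (the decoy run).** *For $k\le K$, the set $T_k$ is regular and each block is fresh, levelled or fitted. Some decoy $j'$ with $T_k\cup\{j'\}$ regular has gain at least $\frac14$. If some block is not fitted, this gain can be taken to be at least $2\nu$.*

*Proof.* The demands in cell $q$ are within $1$ of $\mu_q$. With (E2), this gives three estimates for a block.

(a) Without $e_p$, with at most one slope feature and with $|c|\le\frac14$, the loss is at least $14\nu$. Indeed, cells 1 and 3 have fitted values $c\pm t$, one of which is at most $\frac14$, while all demands are at least $15$.

(b) With $e_p$ alone, $5.9\nu\le H_p\le12\nu$. For the upper bound, fit the value $20$. For the lower bound, the demands in cells 1 and 3 differ by at least $6$. Also $H_p^*\le3.03\nu$.

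(c) With $e_p$ and a suitable slope feature, $H_p\le H_p^*+6\nu/n^2$. Indeed, let $\hat y_q$ be medians of the cells, and put $\bar y=(\hat y_1+\hat y_3)/2$ and $t=(\hat y_1-\hat y_3)/2\in[3,5]$. The fit $\bar y+t\,a_{p,\theta}$ matches all three medians when $\theta=(\hat y_2-\bar y)/t\in[-\frac23,\frac23]$. Round $\theta$ to the grid.

Next we remove the ridge. For regular $S$, some minimiser for $H(S)$ has all coefficients $O(1/A)$. This is clear for the atoms, since $|c|\le\frac14$. In a block containing $e_p$ the loss is at most $12\nu$, so the fitted values on cells 1 and 3 are bounded, and together with $c$ they determine the coefficients. Since $A^2\gamma\ge n^4$,
$$H(S)\le nG(S)\ \text{ for all }S,\qquad nG(S)\le H(S)+C/n^2\ \text{ for regular }S. \tag{9}$$
So the gain of the selected feature is at least that of any regular extension, minus $C/n^2$.

Suppose that $T_k$ has the stated form. Since $k<\varepsilon n/3$, some atom with $|y_i|\ge\frac12$ is unselected, and its gain is at least $|y_i-c|\ge\frac14$. If block $p$ is fresh, $e_p$ gains at least $2\nu$, by (a) and (b). If it is levelled, a slope feature gains at least $2\nu$, by (b) and (c).

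It remains to check that the next step preserves the form. Only the selection of a slope feature needs attention.

- In a fresh block, a slope feature gains at least $2\nu$ less than $e_p$, by (a), (b) and Lemma 3.3. It is not selected.
- In a fitted block, it gains at most $1/n$. It is not selected.
- If it is selected in a levelled block, then (c) and (9) give $H_p\le H_p^*+(6\nu+C)/n^2\le H_p^*+1/n$. The block becomes fitted. □

**3.4. The trap.** For each $k\le K$ choose an optimal vector for $T_k$, without reference to the signs $u_i$. If some block is not fitted, call this vector $z^{(k)}$. If all blocks are fitted, obtain $z^{(k)}$ by overwriting it on every cell: put $+1$ on the upper half of the demands, $-1$ on the lower half, and $0$ on the median sample when the count is odd.

The vectors $z^{(k)}$ are independent of the signs. By Hoeffding's inequality, the following fails with probability at most $2n\,e^{-n\alpha^2/2}=o(1)$:

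(E5) $\ \big|\sum_{i\in\text{blocks}}u_iz_i^{(k)}\big|\le n\alpha$ for all $k\le K$.

Assume (E4) and (E5) as well. Lemma 3.3, (E2) and (8) give
$$|z^{(k)\top}x^{(j)}|\le6n\alpha+\frac{n\alpha}2+\frac{24\cdot3.03\,m\nu}{d\alpha}\le8n\alpha\qquad(j\le d). \tag{10}$$

**Lemma 3.5 (before the trap closes).** *If some block is not fitted in $T_k$, every signal feature has gain less than $\nu$.*

*Proof.* Here $z=z^{(k)}$ is optimal. Let $c$ be the intercept of a minimiser for $H(T_k)$. Take any policy on $T_k\cup\{j\}$, with coefficient $t$ on $j$, intercept $c'$ and residuals $r_i'$. Since $z$ is feasible and $z^\top y=H(T_k)$,
$$H(T_k)-\sum_i|r_i'|=t\,z^\top x^{(j)}-\sum_i\big(|r_i'|-z_ir_i'\big).$$
Every term of the last sum is nonnegative.

For some sign $\sigma$ we have $|c'+t\sigma-c|\ge|t|$. Let $I$ be the open interval of length $\frac12\min\{|t|,1\}$ that starts at $c$ and points towards $c'+t\sigma$. It lies in $[-\frac34,\frac34]$. By (E3), at least $\frac n{10}\min\{|t|,1\}-n\alpha$ samples in $V$ have $x_{ij}=\sigma$ and $y_i\in I$. For each of them the residual changes sign and $|r'_i|\ge|t|/2$, so its term is at least $|t|$.

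By (10), the gain is at most
$$\sup_t\ |t|\Big(9n\alpha-\frac n{10}\min\{|t|,1\}\Big)\le203\,n\alpha^2=203\,\varepsilon\nu<\nu.\qquad\square$$

**Lemma 3.6 (after the trap closes).** *If every block is fitted in $T_k$, every signal feature has gain at most $2m/n$.*

*Proof.* The original optimal vector sums to zero on each block, because $e_p\in T_k$. By weak duality within the block, block $p$ contributes at most $H_p(T_k)$ to its value. The overwritten vector $z=z^{(k)}$ sums to zero on each cell, and block $p$ contributes exactly $H_p^*$. So $z$ is feasible for $T_k$, and
$$z^\top y\ge H(T_k)-m/n .$$

Let $p$ be a locking block, with selected slope feature $a_{p,\theta}$. Let $w^{(p)}$ vanish except at the three median samples, where it equals
$$\Big(\frac{1+\theta}2,\ -1,\ \frac{1-\theta}2\Big).$$
This vector is orthogonal to the constant vector and to every column in $T_k$. Since $z$ vanishes at the median samples,
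$$z'=z+\sum_{p\text{ locking}}\lambda_pw^{(p)}$$
is feasible for $T_k$ whenever all $|\lambda_p|\le1$.

These moves hardly change the dual value. Weak duality within block $p$ gives $H_p^*\pm w^{(p)\top}y\le H_p(T_k)$, so $|w^{(p)\top}y|\le1/n$. Hence $z'^\top y\ge H(T_k)-2m/n$.

They do change the inner product with a signal column. Because $u=\pm(1,-1,1)$ at the medians,
$$|w^{(p)\top}x^{(j)}|=\Big|\pm1+\frac{4\theta}{d\alpha}\Big|\ge\frac12 .$$
By (E4), the $\lambda_p$ can therefore shift $z^\top x^{(j)}$ by any amount in $[-m/80,m/80]$. By (10), $|z^\top x^{(j)}|\le8\varepsilon m\le m/80$. Choose the $\lambda_p$ so that $z'^\top x^{(j)}=0$. Then $z'$ is feasible for $T_k\cup\{j\}$, and so $H(T_k\cup\{j\})\ge H(T_k)-2m/n$. □

## 4. Results

**Theorem 4.1 (approximation guarantee under random demand).** *Let the $x_i$ be arbitrary and the $y_i$ independent with densities at most $\varphi$. With probability at least $1-\delta$, the following hold for every $k\ge1$, for both heuristics with the parameters (3), and for every tie-breaking rule.*

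(i) *If $\gamma<\infty$ and $T$ is a set of at most $d$ bounded columns, then with $\lambda=1/(2\gamma M)$,*
$$G_\beta(\emptyset)-G_\beta(S_k)\ge(1-e^{-\lambda k/d})\big(G_\beta(\emptyset)-G_\beta(T)\big)-\gamma d\eta^2 .$$

(ii) *If $\omega^\circ$ is supported on bounded columns and $\|\omega^\circ\|_1\le B$, then for every $c^\circ$,*
$$G_\beta(S_k)\le F_\beta(\omega^\circ,c^\circ)+2MB^2/k+B\eta .$$

*Proof.* Work on the event of Lemma 2.1. In (ii), put $T=\operatorname{supp}\omega^\circ$. For $l<k$, let $\Delta_l=G_\beta(S_l)-G_\beta(S_{l+1})$. Let $\bar g_l$ be the largest $|g_j|$ at $S_l$ over $j\in T\setminus S_l$, or $0$ if that set is empty. Lemma 2.3 and the greedy choice give
$$\bar g_l\le\eta+\sqrt{2M\Delta_l}. \tag{11}$$

(i) Lemma 2.2 gives
$$G_\beta(S_l)-G_\beta(T)\le\tfrac12\gamma d\,\bar g_l^2\le\gamma d\eta^2+(d/\lambda)\Delta_l .$$
So $\Gamma_l=G_\beta(S_l)-G_\beta(T)-\gamma d\eta^2$ satisfies $\Gamma_{l+1}\le(1-\lambda/d)\Gamma_l$. Iterating proves (i).

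(ii) Put $\Gamma_l=G_\beta(S_l)-F_\beta(\omega^\circ,c^\circ)-B\eta$. Lemma 2.2 and (11) give $\Gamma_l\le B\sqrt{2M\Delta_l}$. If $\Gamma_k>0$, then for all $l<k$,
$$\frac1{\Gamma_{l+1}}-\frac1{\Gamma_l}\ge\frac{\Delta_l}{\Gamma_l^2}\ge\frac1{2MB^2}.$$
Summing gives $\Gamma_k\le2MB^2/k$. □

Let $\hat f_l$ be any policy attaining $G_\beta(S_l)$, truncated to $[-Y,Y]$.

**Theorem 4.2 (upper bounds on the excess risk).** *Let $n\le\gamma\le\infty$. With probability at least $1-2\delta$ the following hold.*

(i) *On $\mathcal P_1(B)$ with $B\ge1$, the original heuristic with $k=\lceil\sqrt{Bn/\Lambda}\,\rceil$ has $\mathcal E(\hat f_k)\le CB^{3/2}\sqrt{\Lambda/n}$. The smoothed heuristic with $k=\lceil B\sqrt{n/\Lambda}\,\rceil$ has $\mathcal E(\hat f_k)\le CB\sqrt{\Lambda/n}$.*

(ii) *On $\mathcal P_0(d)$, take $k=\lceil C_1d\log n\rceil$ for a suitable constant $C_1$. The original heuristic has*
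$$\mathcal E(\hat f_k)\le C\Big(\frac{k\Lambda}n+\frac{dk^2\Lambda^2}{n^2}\Big),$$
*and the smoothed heuristic has $\mathcal E(\hat f_k)\le Ck\Lambda/n$.*

*Proof.* Apply Lemma 2.1 conditionally on the features, and apply Lemma 2.4. Put $Q_l=G_\beta(S_l)-F_\beta(\omega^*,c^*)$ and $\zeta=k\Lambda/n$. Truncation does not increase the loss, and $\beta\le\zeta$. Hence
$$\mathcal E(\hat f_l)\le2Q_l+C\zeta+\|\omega^*\|_2^2/n\qquad(l\le k). \tag{12}$$
Also $M\le C$, and $\mathcal E\le C$ for every truncated policy.

(i) We may assume $B^2\Lambda\le n$, since otherwise the bounds are trivial. By (12) and Theorem 4.1(ii),
$$\mathcal E(\hat f_k)\le C\big(B^2/k+B\eta+\zeta+B^2/n\big).$$
Insert the stated values of $k$.

(ii) We may assume $\zeta\le1$. Condition (5) with $(v,c)=(\omega^*,c^*)$ gives $\|\omega^*\|_2\le Y/\kappa$. Let $a_l=\|\omega^*_{S^*\setminus S_l}\|_2$. Apply (5) to the difference between the fitted and the true policy. Since $|f^*|\le Y-r_0$, we get $|\hat f_l-f^*|\ge\min\{\kappa a_l,r_0\}$ with probability at least $\kappa$. With (6), this yields $a_l^2\le C\,\mathcal E(\hat f_l)$.

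Suppose $Q_l\ge\zeta$. Then (12) gives $a_l^2\le CQ_l$, and Lemma 2.2 gives $Q_l\le\sqrt d\,\bar g_la_l$, where $\bar g_l$ refers to $T=S^*$. Together with (11),
$$Q_l\le Cd\,\bar g_l^2\le C_1d\,(\eta^2+\Delta_l)$$
for a constant $C_1\ge1$. Whether or not $Q_l\ge\zeta$, the quantity $\Gamma_l=Q_l-\zeta-C_1d\eta^2$ therefore satisfies $\Gamma_{l+1}\le(1-1/(C_1d))\Gamma_l$. Since $\Gamma_0\le F_\beta(0,0)\le C$, we obtain $\Gamma_k\le C/n$. Now use (12). □

**Theorem 4.3 (the heuristic misses every relevant feature).** *Let $b=h=1$, $0<\varepsilon\le10^{-3}$ and $\gamma\in(0,\infty]$, and let $d$ be even with $\frac12\sqrt n\log n\le d\le n^{2/3}$. Run (2) on $n$ samples from the distribution of Section 3, with ties going to the smallest index. There is an absolute constant $c_0>0$ such that, with probability $1-o(1)$:*

(i) *$S_k\cap S^*=\emptyset$ for all $k\le\varepsilon n/4$;*

(ii) *every policy supported on such an $S_k$, truncated or not, has $\mathcal E\ge c_0\varepsilon^6d^3/n^2$;*

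(iii) *$G(\emptyset)-G(S_d)\le80\,\varepsilon^7d^3/n^2$, whereas $G(\emptyset)-G(S^*)\ge c_0\min\{1,\gamma\}\,\varepsilon^6d^3/n^2$.*

*If $\gamma\ge n^4$, and in particular without a ridge, all features take values in $[-1,1]$.*

*Proof.* Assume (E1)–(E5), and suppose that $S_k=T_k$ with $k<K$. If some block is not fitted, a regular extension gains at least $2\nu$, and every signal feature gains less than $\nu$ (Lemmas 3.4 and 3.5). Otherwise a regular extension gains at least $\frac14$, and every signal feature gains at most $2m/n=o(1)$ (Lemmas 3.4 and 3.6). In both cases, (9) shows that no signal feature attains the minimum in (2). Hence $S_{k+1}=T_{k+1}$, which proves (i).

A policy supported on decoys is constant on $V$. So (ii) follows from Lemma 3.1 and (8).

For (iii), take a minimiser for $H(S_d)$ and delete everything but its intercept. This changes the fit on at most $3.03m\nu+d$ samples, and raises the loss by at most $26$ on each. Since $d/n=o(s^2)$, (8) and (9) give
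$$G(\emptyset)-G(S_d)\le26\,(3.03\,\varepsilon s^2+d/n)\le80\,\varepsilon s^2 .$$

Now let $\hat c$ be a sample median of the demands. Lemma 3.1, and Lemma 2.4 with $\delta=1/n$, give $\mathcal E_n(\hat c)\ge s^2/130$. By convexity, for $0\le t\le1$,
$$F\big(t\omega^*,(1-t)\hat c\big)\le G(\emptyset)-\frac{ts^2}{130}+\frac{t^2s^2}{2\gamma}.$$
Take $t=\min\{1,\gamma\}/130$. The last assertion of the theorem holds because $A=1$ when $\gamma\ge n^4$. □

**Corollary 4.4 (the bounds are sharp).** *Let $b=h=1$, with the model constants of Lemma 3.1 and $D\le 2n^3$. There is an absolute constant $c_1>0$ such that the following hold for every $\gamma$. In (i) and (ii), the heuristic (2) breaks ties by index and may be stopped by any rule within $n/4000$ steps.*

(i) *If $d\ge\sqrt n\log n$, some distribution in $\mathcal P_0(d)$ forces an excess risk of at least $c_1\min\{1,d^3/n^2\}$, with probability $1-o(1)$.*

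(ii) *If $\log^2n\le B\le n^{1/3}$, some distribution in $\mathcal P_1(B)$ forces an excess risk of at least $c_1B^{3/2}/\sqrt n$, with probability $1-o(1)$.*

(iii) *For fixed finite $\gamma$ and $k=d$ in the range of Theorem 4.3, the additive term of Theorem 4.1(i) for (2) cannot be replaced by $o(d^3/n^2)$. This remains so if $1-e^{-\lambda}$ is replaced by any positive constant.*

*Proof.* For (i) and (ii), use Theorem 4.3(ii) with $\varepsilon=10^{-3}$. As the sparsity, take the largest even integer not exceeding $\min\{d,n^{2/3}\}$ in (i), and not exceeding $\sqrt{Bn}$ in (ii).

For (iii), choose $\varepsilon$ so small that the ratio of the two gains in Theorem 4.3(iii) is below half the proposed constant. The additive term must then be at least a constant multiple of $G(\emptyset)-G(S^*)$. □

At $d\asymp n^{2/3}$, the original heuristic thus has excess risk bounded away from zero on the instance. On the same data, with $\gamma\ge n$, the smoothed heuristic has excess risk $\tilde O(n^{-1/3})$.

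## 5. Open questions

(1) *Well-conditioned designs.* Does (2) attain the rate $\tilde O(d/n)$ for independent Gaussian features when $d\ll n\ll d^2$? The trap relies on a fine grid of nearly parallel columns, which such designs lack.

(2) *Moderate ridge with all features bounded.* For $\gamma<n^4$ the instance scales up its irrelevant features. If every feature must lie in $[-1,1]$, can a well-chosen ridge improve the exponent $3/2$?

(3) *Unequal costs and logarithms.* The upper bounds hold for all $b,h$, while the lower bound is proved for $b=h=1$. The exact dependence on $\log D$ is also undetermined.

## 6. Verification

The proofs use no computation and, unlike those of [1], have not been machine-checked. Their external ingredients are convex optimality conditions, linear programming duality, Sauer's lemma and textbook probability inequalities. The Dvoretzky–Kiefer–Wolfowitz inequality is used in the form of [15]: the empirical distribution function of $n$ i.i.d. variables deviates from the true one by more than $t$ in supremum norm with probability at most $2e^{-2nt^2}$.
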